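\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ot}{\widetilde{O}}

\title{Two-Step Identification of Mixed Linear Regressions:\\
A Short Proof of Global Convergence with the Sharp Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed linear regression (MLR) describes data that come from several linear
models and carry no labels. For two symmetric components with unequal weights,
Liu, Liu and Guo combined least squares (LS) with a scalar
expectation-maximization (EM) recursion, and bounded the estimation error almost
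surely, from any initial value, without independence or persistent excitation
of the regressors. In this paper, we give a short proof of their theorem for the
same algorithm. Both steps are treated as instances of one recursion, with the
prediction error of the first acting as a bias in the second. One lemma, applied
twice, then controls the whole algorithm, and the only limit theorem needed is
that a nonnegative supermartingale is almost surely bounded. The proof also
gives more. If the squared norm of the regressor is $O(n^\delta)$, the exponent
$\max\{\frac12+\delta,\frac{2+\delta}{3}\}$ in the error bound becomes
$\frac{2+\delta}{3}$, and the range $\delta<\frac12$ becomes $\delta<1$.
Finally, an example shows that this exponent cannot be lowered for the algorithm.
\end{abstract}

\section{Introduction}

In a mixed linear regression (MLR), every observation is produced by one of
several linear submodels, and the identity of that submodel is hidden. The model
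arises in clustering and in the identification of switched systems. Its
log-likelihood is not concave, so convergence from an arbitrary initial value
is a real issue. A second issue arises under feedback, where the regressors
depend on the past and need be neither independent and identically distributed
(i.i.d.) nor persistently exciting (PE).

Earlier convergence results may be grouped by what they ask of the data.
\textit{i) I.i.d.\ Gaussian data}: for two symmetric components, the
expectation-maximization (EM) algorithm converges locally
\citep[cf.,][]{BWY17,KYB19} and also globally \citep{KQCCD19}.
\textit{ii) Noiseless PE data}: algebraic methods lead to convergent recursive
algorithms \citep[cf.,][]{V08}.
\textit{iii) Stationary ergodic data}: online algorithms have been analyzed by
\citet{LLG23,LLG24}.
\textit{iv) General adapted data}: \citet{LLG25} estimate the direction of the
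parameter by least squares (LS) and its scale by an EM recursion. Their main
theorem bounds the squared error by $O(n^\kappa/\lambda_{\min}(n))$, where
$\kappa<1$ and $\lambda_{\min}(n)$ is the least eigenvalue of the information
matrix. That theorem is the subject of this paper.

\citet{LLG25} describe their method as a stochastic Lyapunov function combined
with martingale estimates. In this method, the Lyapunov increments are summed
along the sample path, and each resulting martingale is estimated separately.
For example, the closely related analysis of a single projected recursion by
\citet[Lemma~5]{ZZG22} uses two auxiliary summation lemmas and three applications
of the martingale estimation theorem of \citet{CG91}. The MLR algorithm couples
two recursions, and its regressors and noise variances may be unbounded.

We avoid these martingale estimates altogether. Our contributions are the
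following.
\begin{itemize}
\item We prove the theorem from one lemma on LS-type recursions with a bias,
used once for each step, and one scalar Gaussian inequality. Both are proved
here in full, and no convergence result for LS or EM is quoted.
\item The same argument removes the term $\frac12+\delta$ from $\kappa$, and
allows a regressor growth exponent $\delta<1$ in place of $\delta<\frac12$.
\item We show by an example that the remaining exponent is sharp for this
algorithm.
\end{itemize}

Several ingredients are borrowed. The algorithm, including the idea of taking
the gain of the second step from a lower bound on a derivative, is due to
\citet{LLG25}. The quadratic Lyapunov function and the log-determinant bound are
classical \citep[cf.,][]{M78,LW82,G95}, and \citet{ZZG22} use them with a
projection and a gain of the same kind. The supermartingale construction is a
variant of that of \citet{RS71}. The Gaussian inequality and the idea of its
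proof are due to \citet[Theorem~1 and Lemmas~1--2]{DTZ17}. The text of
\citet{LLG25} available to us omits its proof section. Our comparison is
therefore with the method described there, and individual steps below may also
occur in the original argument. We know of no other proof of the theorem.

Section~\ref{sec:form} recalls the model and the algorithm, and
Section~\ref{sec:main} states the results. The error bound is proved in
Section~\ref{sec:proof} and its sharpness in Section~\ref{sec:example}.
Section~\ref{sec:concl} closes the paper.

\section{Problem Formulation}\label{sec:form}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and
$\|v\|_R^2=v^\top Rv$ for a positive definite matrix $R$. Symmetric matrices are
compared in the positive semidefinite order. All $O(\cdot)$ bounds hold almost
surely (a.s.), with constants that may depend on the sample path. The notation
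$X_n=\Ot(c_n)$ means that $X_n=O(c_n\log^j(n+e))$ for some fixed $j$. If $X_n$
and $Y_n$ are $\Ot(1)$, then so are $X_n+Y_n$, $X_nY_n$ and
$\max_{k\le n}|X_k|$.

\subsection{Model Description}

The observations satisfy
\begin{equation}\label{model}
y_{n+1}=z_n\beta^{*\top}\phi_n+w_{n+1},
\end{equation}
with unknown parameter $\beta^*\in\mathbb{R}^d$, regressor
$\phi_n\in\mathbb{R}^d$, hidden label $z_n\in\{-1,1\}$ and noise $w_{n+1}$. Let
\[
\F_n=\sigma\{\phi_k,w_k,z_k:k\le n\},\qquad
\F'_n=\sigma\{\phi_k,w_k,z_{k-1}:k\le n\}.
\]
We denote by $\E_n$ the expectation under the conditional law given $\F'_n$.
No unconditional moments of the regressors are required.

\begin{assumption}\label{a1}
$P(z_n=1\mid\F'_n)=p$ for an unknown constant $p\in[0,1]$ with $p\ne\frac12$.
\end{assumption}

\begin{assumption}\label{a2}
The conditional law of $w_{n+1}$ given $\F_n$ is $\mathcal{N}(0,\sigma^2)$,
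where $\sigma>0$.
\end{assumption}

\begin{assumption}\label{a3}
$\|\phi_n\|^2=O(n^\delta)$ a.s.\ for a constant $\delta\in[0,1)$.
\end{assumption}

\begin{remark}
These are the assumptions of \citet{LLG25}, except that $\delta<\frac12$ is
required there.
\end{remark}

\subsection{Recursive Identification Algorithm}

Put $\theta^*=(2p-1)\beta^*$ and $q^*=1/|2p-1|\ge1$, so that
$q^*\theta^*=\beta^*\operatorname{sgn}(2p-1)$. The algorithm estimates the two
factors separately. Let $\Pi_{D_n}$ be the projection of $\mathbb{R}$ onto
$D_n=[1,\sqrt{\log(n+e)}\,]$, and let
\[
\alpha(x)=1-\exp\Big(-\frac{x^2}{2\sigma^2}\Big).
\]

\begin{algo}[\citealp{LLG25}]\label{alg}
Choose any $\theta_1\in\mathbb{R}^d$, $q_1\in\mathbb{R}$ and $P_1=P_0>0$, and
set $r_1=1$. For $n\ge1$, write $x_n=\theta_n^\top\phi_n$ and
$\alpha_n=\alpha(x_n)$.

\smallskip\noindent\textbf{Step 1} (direction):
\begin{equation}\label{step1}
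\begin{gathered}
\theta_{n+1}=\theta_n+a_nP_n\phi_n(y_{n+1}-x_n),\\
P_{n+1}=P_n-a_nP_n\phi_n\phi_n^\top P_n,\qquad
a_n=(n^\delta+\phi_n^\top P_n\phi_n)^{-1}.
\end{gathered}
\end{equation}
\textbf{Step 2} (scale):
\begin{equation}\label{step2}
\begin{gathered}
q_{n+1}=\Pi_{D_n}\Big[q_n+\frac{\alpha_nx_n}{n^\delta r_{n+1}}
(s_{n+1}-q_nx_n)\Big],\\
s_{n+1}=y_{n+1}\tanh\Big(\frac{q_nx_ny_{n+1}}{\sigma^2}\Big),\qquad
r_{n+1}=r_n+n^{-\delta}\alpha_n^2x_n^2.
\end{gathered}
\end{equation}
\textbf{Output:} $\beta_{n+1}=q_{n+1}\theta_{n+1}$.
\end{algo}

\begin{remark}
We start at $n=1$ so that the weight $n^{-\delta}$ is defined. The proof uses
only that $\theta_1,q_1,P_1,r_1$ are $\F'_1$-measurable, $0<P_1\le P_0$ and
$r_1\ge1$. It therefore also covers an additional update at time $0$ with any
positive weight.
\end{remark}

\section{Main Results}\label{sec:main}

Define the errors
\[
\tilde\theta_n=\theta^*-\theta_n,\qquad \tilde q_n=q^*-q_n,\qquad
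\tilde\beta_n=\beta^*\operatorname{sgn}(2p-1)-\beta_n.
\]
Set
\[
G_n=P_0^{-1}+\sum_{k=1}^n\phi_k\phi_k^\top,\qquad \kappa_0=\frac{2+\delta}{3},
\]
and let $\lambda_{\min}(n)$ be the least eigenvalue of $G_n$. Note that
$\delta<\kappa_0<1$.

\begin{theorem}\label{thm1}
If Assumptions~\ref{a1}--\ref{a3} hold, then Algorithm~\ref{alg} satisfies
$\|\tilde\beta_{n+1}\|_{G_n}^2=\Ot(n^{\kappa_0})$. In particular, for every
$\varepsilon>0$,
\begin{equation}\label{rate}
\|\tilde\beta_{n+1}\|^2=O\Big(\frac{n^{\kappa_0+\varepsilon}}{\lambda_{\min}(n)}\Big),
\quad\text{a.s.}
\end{equation}
\end{theorem}

\begin{remark}
Theorem~1 of \citet{LLG25} is \eqref{rate} for $\delta<\frac12$, with
$\max\{\frac12+\delta,\kappa_0\}$ in place of $\kappa_0$. It follows at once.
The two exponents agree for $\delta\le\frac14$, and $\kappa_0$ is strictly
smaller for $\delta>\frac14$.
\end{remark}

Thus the estimates are strongly consistent if $n^\nu=O(\lambda_{\min}(n))$ for
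some $\nu>\kappa_0$. Below this threshold, consistency can fail.

\begin{theorem}\label{thm2}
Let $\delta\in[0,1)$ and $\nu\in(\delta,\kappa_0)$. There are a system satisfying
Assumptions~\ref{a1}--\ref{a3} and initial values for Algorithm~\ref{alg} such
that $\lambda_{\min}(n)/n^\nu\to1/\nu$ and $P(\tilde\beta_n\to0)\le\frac12$.
Hence $\kappa_0$ in \eqref{rate} cannot be replaced by a smaller number.
\end{theorem}

\section{Proof of the Main Theorem}\label{sec:proof}

We begin with two lemmas. In the first, $\Delta_n$ plays the role of a parameter
error, $u_n$ of a regressor, $\xi_{n+1}$ of an innovation and $b_n$ of a bias.

\begin{lemma}\label{lem1}
Fix an integer $N\ge1$ and an $\F'_N$-measurable matrix $R_N>0$. For $n\ge N$,
let the vectors $\Delta_n,u_n$ and the scalars $b_n$ and $h_n\ge0$ be
$\F'_n$-measurable, and let the scalar $\xi_{n+1}$ be $\F'_{n+1}$-measurable.
Put $R_{n+1}=R_n+u_nu_n^\top$ and $t_n=u_n^\top\Delta_n$. Suppose that
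\begin{enumerate}
\item[\rm(a)] $\|\Delta_{n+1}\|_{R_{n+1}}\le
\|\Delta_n-R_{n+1}^{-1}u_n\xi_{n+1}\|_{R_{n+1}}$;
\item[\rm(b)] $t_n\E_n\xi_{n+1}\ge t_n^2-|t_nb_n|$ \ and \
$\E_n\xi_{n+1}^2\le t_n^2+h_n$;
\item[\rm(c)] $\|u_n\|^2$, $h_n$ and $\sum_{k=N}^nb_k^2$ are $\Ot(1)$.
\end{enumerate}
Then $\|\Delta_{n+1}\|_{R_{n+1}}^2+\sum_{k=N}^nt_k^2=\Ot(1)$.
\end{lemma}

\begin{proof}
Let $V_n=\|\Delta_n\|_{R_n}^2$ and $\gamma_n=u_n^\top R_{n+1}^{-1}u_n$. The
determinant formula for a rank-one update gives
$1-\gamma_n=\det R_n/\det R_{n+1}=(1+u_n^\top R_n^{-1}u_n)^{-1}$. Since
$R_n\ge R_N$, $\gamma_n\le-\log(1-\gamma_n)$ and $\|R_{n+1}\|=\Ot(n)$, we have
\begin{equation}\label{gamma}
\frac1{1-\gamma_n}=\Ot(1),\qquad
\sum_{k=N}^n\gamma_k\le\log\frac{\det R_{n+1}}{\det R_N}=\Ot(1).
\end{equation}
Squaring (a) gives $V_{n+1}\le V_n+t_n^2-2t_n\xi_{n+1}+\gamma_n\xi_{n+1}^2$.
By (b) and $2|t_nb_n|\le\frac{1-\gamma_n}2t_n^2+\frac2{1-\gamma_n}b_n^2$,
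\[
\E_nV_{n+1}\le V_n-\frac{1-\gamma_n}{2}\,t_n^2
+\frac{2b_n^2}{1-\gamma_n}+\gamma_nh_n .
\]
In other words, $\E_nU_{n+1}\le U_n+S_{n+1}-S_n$, where
\[
U_n=V_n+\sum_{k=N}^{n-1}\frac{1-\gamma_k}{2}\,t_k^2,\qquad
S_n=1+V_N+\sum_{k=N}^{n-1}\Big(\frac{2b_k^2}{1-\gamma_k}+\gamma_kh_k\Big).
\]
Put $Z_n=U_n/S_n^2+1/S_n$. As $S_{n+1}$ is $\F'_n$-measurable and
$S_{n+1}\ge S_n$,
\[
\E_nZ_{n+1}\le\frac{U_n}{S_n^2}+\frac{S_{n+1}-S_n}{S_nS_{n+1}}+\frac1{S_{n+1}}=Z_n .
\]
Also $Z_N\le1$. So $Z_n$ is a nonnegative supermartingale, and is therefore
bounded a.s. Hence $U_n=O(S_n^2)$, and $S_n=\Ot(1)$ by (c) and \eqref{gamma}.
The first bound in \eqref{gamma} removes the factors $1-\gamma_k$ from $U_n$.
\end{proof}

The second lemma is the one-dimensional estimate of \citet{DTZ17}. We include a
condensed form of their proof.

\begin{lemma}\label{lem2}
Let $M(a,\mu)=\E[Y\tanh(aY/\sigma^2)]$, where $Y\sim\mathcal{N}(\mu,\sigma^2)$.
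\begin{enumerate}
\item[\rm(i)] The function $M(a,\cdot)$ is even and $2$-Lipschitz.
\item[\rm(ii)] If $q,q'\ge1$ and $x\in\mathbb{R}$, then
$M(qx,q'x)-qx=\rho\,(q'-q)x$ for some $\rho\ge\alpha(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, take $\sigma=1$. The function $g(y)=y\tanh(ay)$ is even, and
$g'(y)=\tanh(ay)+ay/\cosh^2(ay)$ lies in $[-2,2]$. This gives (i), and also
$\partial_\mu M(a,\mu)=\E g'(Y)$.

For (ii), we may assume $x\ge0$, because $M(-a,-\mu)=-M(a,\mu)$. Let
$a=qx\ge x$. We use twice the identity $1-\tanh t=e^{-t}/\cosh t$. If $\mu=a$,
then $e^{-ay}$ times the density of $Y$ is even in $y$, so
\[
a-M(a,a)=\E\big[Ye^{-aY}/\cosh(aY)\big]=0.
\]
Now let $\mu\ge x$. The function $g'(y)-\tanh(xy)$ is odd and is nonnegative for
$y\ge0$, while the density of $Y$ at any $y\ge0$ is at least its value at $-y$.
Hence
\[
\partial_\mu M(a,\mu)\ge\E\tanh(xY)\ge1-\E e^{-xY}=1-e^{x^2/2-x\mu}\ge\alpha(x).
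\]
The mean value theorem between $\mu=qx$ and $\mu=q'x$ gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Write $e_n=\tilde\theta_n^\top\phi_n$, so that $\theta^{*\top}\phi_n=x_n+e_n$.
By Assumptions~\ref{a1} and~\ref{a2}, the law of $y_{n+1}$ given $\F'_n$ is a
mixture of the two laws $\mathcal{N}(\pm\beta^{*\top}\phi_n,\sigma^2)$ with
weights $p$ and $1-p$. Since $|\beta^{*\top}\phi_n|=q^*|x_n+e_n|$ and
$M(a,\cdot)$ is even, we obtain, using also Assumption~\ref{a3},
\begin{equation}\label{moments}
\E_ny_{n+1}=x_n+e_n,\qquad \E_ny_{n+1}^2=O(n^\delta),\qquad
\E_ns_{n+1}=M\big(q_nx_n,\,q^*(x_n+e_n)\big).
\end{equation}

\smallskip\noindent\textit{Part 1: the direction.}
By \eqref{step1}, $P_{n+1}^{-1}=P_n^{-1}+n^{-\delta}\phi_n\phi_n^\top$ and
$a_nP_n\phi_n=n^{-\delta}P_{n+1}\phi_n$. Apply Lemma~\ref{lem1} with $N=1$ and
\[
\Delta_n=\tilde\theta_n,\quad R_n=P_n^{-1},\quad u_n=n^{-\delta/2}\phi_n,\quad
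\xi_{n+1}=n^{-\delta/2}(y_{n+1}-x_n).
\]
Condition (a) holds with equality. The conditional mean of $\xi_{n+1}$ is
$t_n=n^{-\delta/2}e_n$, and its conditional variance is at most
$h_n=n^{-\delta}\E_ny_{n+1}^2=O(1)$. As $\|u_n\|=O(1)$, conditions (b) and (c)
hold with $b_n=0$. Therefore
\begin{equation}\label{dir}
\|\tilde\theta_{n+1}\|_{P_{n+1}^{-1}}^2+\sum_{k=1}^nk^{-\delta}e_k^2=\Ot(1).
\end{equation}
Since $P_{n+1}^{-1}\ge P_0^{-1}$, this gives $\|\theta_n\|=\Ot(1)$, and so
$x_n^2=\Ot(n^\delta)$.

\smallskip\noindent\textit{Part 2: the scale.}
Fix a deterministic $N\ge2$ with $q^*\in D_N$. Apply Lemma~\ref{lem1} again, now
with
\[
\Delta_n=\tilde q_n,\quad R_n=r_n,\quad u_n=n^{-\delta/2}\alpha_nx_n,\quad
\xi_{n+1}=n^{-\delta/2}(s_{n+1}-q_nx_n),
\]
so that $t_n=n^{-\delta/2}\alpha_nx_n\tilde q_n$. Condition (a) holds because
$\Pi_{D_n}$ does not increase the distance to $q^*\in D_n$. By \eqref{moments}
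and Lemma~\ref{lem2}, there is $\rho_n\ge\alpha_n$ such that
\[
\big|\E_n\xi_{n+1}-n^{-\delta/2}\rho_nx_n\tilde q_n\big|\le b_n,
\qquad\text{where } b_n=2q^*n^{-\delta/2}|e_n|.
\]
Multiplication by $t_n$ gives the first inequality in (b). Since
$|s_{n+1}|\le|y_{n+1}|$, the second holds with
$h_n=2n^{-\delta}(\E_ny_{n+1}^2+q_n^2x_n^2)$. Both $u_n^2$ and $h_n$ are
$\Ot(1)$, because $x_n^2=\Ot(n^\delta)$ and $q_n^2\le\log(n+e)$. Finally,
$\sum_{k=N}^nb_k^2=\Ot(1)$ by \eqref{dir}, which completes (c). Therefore
\begin{equation}\label{scale}
r_{n+1}\tilde q_{n+1}^2=\Ot(1).
\end{equation}

\smallskip\noindent\textit{Part 3: the product.}
Let $\tau=n^{-(1-\delta)/3}\le1$. For each $k\le n$, either
$x_k^2\le2\sigma^2\tau$ or $\alpha_k\ge1-e^{-\tau}\ge\tau/2$. In both cases
$x_k^2\le2\sigma^2\tau+4\tau^{-2}\alpha_k^2x_k^2$. Since
$\sum_{k=1}^n\alpha_k^2x_k^2\le n^\delta r_{n+1}$,
\begin{equation}\label{threshold}
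\sum_{k=1}^nx_k^2\le2\sigma^2n\tau+4\tau^{-2}n^\delta r_{n+1}
=n^{\kappa_0}(2\sigma^2+4r_{n+1}).
\end{equation}
By \eqref{dir}, $\sum_{k=1}^ne_k^2=\Ot(n^\delta)=O(n^{\kappa_0})$. As
$r_{n+1}\ge1$, it follows that
\[
\|\theta^*\|_{G_n}^2=\|\theta^*\|_{P_0^{-1}}^2+\sum_{k=1}^n(x_k+e_k)^2
=O(n^{\kappa_0}r_{n+1}).
\]
Now $\tilde\beta_{n+1}=q_{n+1}\tilde\theta_{n+1}+\tilde q_{n+1}\theta^*$ and
$G_n\le n^\delta P_{n+1}^{-1}$. So \eqref{dir} and \eqref{scale} give
\[
\|\tilde\beta_{n+1}\|_{G_n}^2
\le2q_{n+1}^2n^\delta\|\tilde\theta_{n+1}\|_{P_{n+1}^{-1}}^2
+2\tilde q_{n+1}^2\|\theta^*\|_{G_n}^2
=\Ot(n^\delta)+\Ot(n^{\kappa_0})=\Ot(n^{\kappa_0}).
\]
The left side is at least $\lambda_{\min}(n)\|\tilde\beta_{n+1}\|^2$, which
proves \eqref{rate}.
\end{proof}

\section{An Example}\label{sec:example}

This section proves Theorem~\ref{thm2} and is not needed for
Theorem~\ref{thm1}. We choose the regressors just below the threshold used in
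\eqref{threshold}, so that Step~1 converges while Step~2 hardly moves.

\begin{proof}[Proof of Theorem~\ref{thm2}]
Take $d=1$, $\sigma=1$, $p=\frac34$ and $\beta^*=2$, so that $\theta^*=1$ and
$q^*=2$. Let all labels and noises be independent, and let
$\theta_1=q_1=P_0=1$. For an integer $m$ to be chosen, set
\[
\phi_n=0\quad(n<m),\qquad \phi_n=n^{(\nu-1)/2}\quad(n\ge m).
\]
Then $0\le\phi_n\le1$, the assumptions hold, and
$\lambda_{\min}(n)/n^\nu\to1/\nu$. By \eqref{dir},
$\tilde\theta_{n+1}^2=\Ot(n^{\delta-\nu})$, so $\theta_n\to1$ a.s. It remains to
show that $P(q_n\to2)\le\frac12$. Below, $C$ denotes deterministic constants
independent of $n$ and $m$.

Solving \eqref{step1} gives
$\theta_{n+1}-1=\sum_{k=1}^nP_{n+1}k^{-\delta}\phi_k\,(y_{k+1}-\phi_k)$. The
variables $y_{k+1}-\phi_k$ are independent and centered, with uniformly bounded
eighth moments, and the squares of their coefficients sum to at most
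$P_{n+1}\le1$. The Marcinkiewicz--Zygmund inequality
\citep[Section~10.3]{CT97} states that $\E(\sum X_k)^8\le C\,\E(\sum X_k^2)^4$
for independent centered $X_k$. Together with Minkowski's inequality, it gives
$\E\theta_n^8\le C$. Thus $K_n=q_n(1+|\theta_n|)\ge1$ satisfies
$\E K_n^8\le C\log^4(n+e)$.

Write \eqref{step2} as $q_{n+1}=\Pi_{D_n}[q_n+c_n\zeta_{n+1}]$, where
$c_n=\alpha_nx_n/(n^\delta r_{n+1})$ and $\zeta_{n+1}=s_{n+1}-q_nx_n$. From
$|\tanh t-t|\le|t|^3$ we get $|M(a,\mu)-a|\le|a|\mu^2+C|a|^3$ for $|\mu|\le2$.
We use this with $a=q_nx_n$ and $\mu=2\phi_n$. Since also $\alpha_n\le x_n^2$,
$r_{n+1}\ge1$ and $\E_ny_{n+1}^2\le5$,
\[
|c_n|\le n^{-\delta}K_n^3\phi_n^3,\qquad
|\E_n\zeta_{n+1}|\le CK_n^3\phi_n^3,\qquad
\E_n\zeta_{n+1}^2\le CK_n^2 .
\]
As $1\in D_n$ and $|q_n-1|\le K_n$,
\[
\E_n(q_{n+1}-1)^2\le\E_n(q_n-1+c_n\zeta_{n+1})^2
\le(q_n-1)^2+CK_n^8\,n^{-\delta}\phi_n^6 .
\]
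Taking expectations and summing, we obtain
\[
\sup_n\E(q_n-1)^2\le C\sum_{k\ge m}k^{3\nu-3-\delta}\log^4(k+e).
\]
The series converges because $\nu<\kappa_0$. Choose $m$ so that the right side
is at most $\frac12$. By Fatou's lemma,
$P(q_n\to2)\le\E\liminf_n(q_n-1)^2\le\frac12$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

We have derived the global error bound of \citet{LLG25}, in a stronger form, by
applying one supermartingale lemma to each step of their algorithm. Measured in
its own information norm, the error of each step grows at most like a power of
$\log n$. The exponent $\frac{2+\delta}{3}$ comes entirely from the deterministic
inequality \eqref{threshold}, and the example shows that this loss is real. We
have not revisited the clustering theorems of that paper. The balanced case
$p=\frac12$ also lies outside the argument, since then $\theta^*=0$ and Step~1
no longer identifies a direction.

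\end{document}
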